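# How Many Pairs Must Meet? Batched Dueling Bandits with Few Distinct Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Batched algorithms for the $K$-armed dueling bandit problem limit how often the learner adapts. Under the Condorcet condition, however, they compare all $\binom K2$ pairs of arms, and each pair is a separate experiment to deploy. We ask: *how many distinct pairs must be compared in order to have low regret?* We answer this up to logarithmic factors. With horizon $T$ and a budget of $M$ pairs, where $K\,\mathrm{polylog}(T)\le M\le\binom K2$, the minimax regret is
$$\widetilde\Theta\left(\sqrt{KT}+\Big(1-M\big/\tbinom K2\Big)\Big(\frac{K^2T^2}{M}\Big)^{1/3}\right).$$
The lower bound holds for fully sequential algorithms, and the upper bound uses $\mathrm{polylog}(T)$ batches. Our algorithm also has the leading term $O(\sum_j\log(T)/\Delta_j)$ of the best sequential algorithms, with an additive term $\widetilde O\big(K/\Delta_{\min}+K^2/(M\Delta_{\min}^2)\big)$. We show that the dependence on $1/\Delta_{\min}^2$ is unavoidable unless almost all pairs are compared.

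## 1 Introduction

In the $K$-armed dueling bandit problem [16], a learner repeatedly chooses two arms and observes a noisy preference between them. A standard application is the evaluation of search rankers by interleaving their results. Large systems cannot adapt after every query, which led Agarwal, Ghuge and Nagarajan [1] to introduce a batched version of the problem. Their later algorithm C2B [2] assumes only a Condorcet winner. In $O(\log T)$ batches it has regret $O(\sum_j\log(T)/\Delta_j)+\widetilde O(K^2/\Delta_{\min}^2)$.

C2B protects itself against a wrong candidate by comparing each arm that the candidate has not defeated with all active arms. In particular, its first batch contains every pair. For the 700 rankers of the Yahoo! dataset, which is subsampled in [2], this means 244,650 simultaneous interleaving experiments. The number of batches does not record this cost, and neither does the regret. We therefore ask: *is the all-pairs step necessary, and what regret is possible if only $M$ pairs are ever compared?*

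There are reasons to expect that about $K$ pairs suffice. A knockout tournament finds the winner with $K-1$ pairs. Under strong stochastic transitivity and the stochastic triangle inequality, Interleaved Filter [16] has regret $O(K\log(T)/\Delta_{\min})$ with $O(K)$ pairs in expectation. We show that under the Condorcet condition there is instead a polynomial trade-off between pairs and regret.

### 1.1 Contributions

- We determine the minimax regret, up to logarithmic factors, for every pair budget from $K\,\mathrm{polylog}(T)$ to $\binom K2$.
- We give an algorithm that attains this trade-off in polylogarithmically many batches. With $\widetilde O(K)$ pairs it keeps the leading term of C2B and reduces the additive term from $\widetilde O(K^2/\Delta_{\min}^2)$ to $\widetilde O(K/\Delta_{\min}^2)$.
- We prove a lower bound that holds for any number of batches. For fixed $K\ge3$, it shows that an algorithm which always leaves even one pair uncompared has regret $\Omega(T^{2/3})$.

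### 1.2 Preliminaries

The arms are $[K]=\{1,\dots,K\}$, and the horizon $T\ge K\ge2$ is known. Arm $i$ wins a comparison against $j$ with probability $\frac12+\Delta_{i,j}$, independently of the past, where $\Delta_{i,j}=-\Delta_{j,i}\in(-\frac12,\frac12)$.

An *instance* is required to have a Condorcet winner $a^*$, meaning that $\Delta_j:=\Delta_{a^*,j}>0$ for all $j\ne a^*$. Let $\Delta_{\min}=\min_{j\ne a^*}\Delta_j$. If $(i_t,j_t)$ is compared at time $t$, the regret is
$$R(T)=\frac12\sum_{t=1}^T(\Delta_{i_t}+\Delta_{j_t}).$$

An ordering of the arms satisfies *strong stochastic transitivity* (SST) if $\Delta_{i,k}\ge\max\{\Delta_{i,j},\Delta_{j,k}\}$ whenever $i\succeq j\succeq k$. It satisfies the *stochastic triangle inequality* (STI) if $\Delta_{i,k}\le\Delta_{i,j}+\Delta_{j,k}$ for all such triples. Our algorithm assumes neither.

The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides powers of $\log T$, or of $\log(K/\Delta_{\min})$ in gap-dependent additive terms.

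### 1.3 Batch Policies

A batch policy fixes all comparisons of a batch before seeing any of their outcomes. The size and content of a batch may depend on earlier batches and on internal randomness.

Two different arms *meet* if they are compared at least once. A policy has **pair budget** $M$ if, on every instance, the expected number of unordered pairs that meet is at most $M$. The pairs may be chosen adaptively, and self-comparisons do not count. Our lower bound assumes only this.

Our algorithm obeys a stricter constraint. A **match** is a consecutive block of comparisons of two different arms within one batch, and we bound the number of matches on every run. This also bounds the number of pairs that meet and the number of switches from one pair to another.

### 1.4 Results and Techniques

**Theorem 1.1.** *There is a constant $C$ such that, for every $M\ge CK\log^8T$, there is an algorithm that always uses $O(\log^{12}T)$ batches and at most $M$ matches. On every instance it satisfies both*
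$$\mathbb E[R(T)]=\sum_{j\ne a^*}O\left(\frac{\log T}{\Delta_j}\right)+O\left(\Big(\frac K{\Delta_{\min}}+\frac{K^2}{M\Delta_{\min}^2}\Big)\log^{12}\frac K{\Delta_{\min}}\right)\tag{1}$$
*and*
$$\mathbb E[R(T)]=O\left(\Big(\sqrt{KT}+\big(K^2T^2/M\big)^{1/3}\Big)\log^4T\right).\tag{2}$$

**Theorem 1.2.** *Let $K-1\le M<\binom K2$, $\eta=1-M/\binom K2$ and $\Delta\in(0,\frac14]$. For every algorithm with pair budget $M$, using any number of batches, there is an instance with $\Delta_{\min}\ge\Delta$ on which*
$$\mathbb E[R(T)]=\Omega\left(\eta\cdot\min\Big\{T\Delta,\ \frac{K^2}{M\Delta^2\log(16/\eta)}\Big\}\right).$$

For $M\le\frac12\binom K2$ and $T\ge K^2/(M\Delta^3)$, this lower bound is $\Omega(K^2/(M\Delta^2))$. It matches the last term of (1) up to logarithms, even for algorithms that know $\Delta$. Optimizing over $\Delta$ gives the minimax rate.

**Corollary 1.3.** *Let $2CK\log^8T\le M\le\binom K2$ and $\eta=1-M/\binom K2$. The minimax expected regret over algorithms with pair budget $M$ is*
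$$\widetilde\Theta\Big(\sqrt{KT}+\eta\,\big(K^2T^2/M\big)^{1/3}\Big),$$
*and it is attained with $O(\log^{12}T)$ batches.*

Thus the smallest budget $M\ge K$ that permits regret $\widetilde O(\sqrt{KT})$ is $\widetilde\Theta(\min\{K^2,\sqrt{KT}\})$. When $M\le\frac12\binom K2$, the same rate holds with a budget of $M$ switches, since such a policy compares at most $M+1$ pairs. Ordinary stochastic bandits need only $O(K\log\log T)$ switches for near-minimax regret [3, 13].

**Technical Challenges.** The lower bound comes from a conflict between two needs. Every arm must be played about $1/\Delta^2$ times, because it might be the winner. But the winner meets only about $M/K$ arms, so it can beat a random $K/M$ fraction of the arms by a constant margin without this being noticed. Playing those arms costs $K^2/(M\Delta^2)$.

To match this bound, we *screen* a set of arms before playing it heavily, reducing its average gap to about $K/M$. A bad arm may lose only to $a^*$. We must therefore find the arms that beat a noticeable part of the set and use them as examiners. The examiners may be bad themselves, so they are screened recursively. A potential function shows that this recursion has polylogarithmic size.

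We must also find an arm that is safe to commit to. If $\Delta_{\min}$ is too small to detect, $a^*$ may lose a knockout tournament and still beat its winner by a large margin. Instead, we find an arm $b$ such that every arm that beats $b$ noticeably is itself beaten by some arm. Then $\Delta_b$ is small, even if $b$ is known not to be the winner.

**Comparison to C2B.** We borrow two ideas from C2B. One is to use a candidate as an anchor against all other arms. The other is to choose the candidate at a confidence level independent of $T$, and to make final decisions at a level that depends on $T$. Screening replaces the all-pairs step. The price is randomization and a larger power of $\log T$ in the number of batches. We have not optimized the logarithmic exponents.

**Organization.** Section 2 reviews related work. Section 3 presents the algorithm and proves Theorem 1.1. Section 4 proves Theorem 1.2 and Corollary 1.3, and Section 5 concludes.

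## 2 Related Work

Under the Condorcet condition, RUCB [17] and RMED [8] have regret $O(K\log T)$ for fixed gaps, plus a term at least quadratic in $K$. Saha and Gaillard [12] obtain $O(\sum_j\log(T)/\Delta_j)$ and $O(\sqrt{KT})$ with one sequential algorithm. By Theorem 1.2, any such algorithm must compare a $1-o(1)$ fraction of all pairs on some instance when $T/K^3\to\infty$. The batched algorithms for this setting in [1, 2] begin by comparing all pairs. For batched bandits with numerical rewards, see [4].

The closest algorithms that avoid most pairs are MergeRUCB [18], which compares arms within small groups, and the tournament algorithm of Wang and Ding [15]. Their regret bounds are of order $K\log(T)/\gamma^2$, up to logarithms, where $\gamma$ also depends on the gaps between suboptimal arms. Maiti et al. [9] and Saad, Thuot and Verzelen [11] study the number of comparisons needed to identify the winner. To our knowledge, regret has not been studied as a function of the number of distinct pairs.

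Several of our ingredients have precedents.

- Separating exploration from verification follows Karnin [6], as well as [2].
- Our test trades the number of sampled pairs against their precision, as in Levin's work investment strategy (see [5]).
- The shrinking set of examiners resembles sequential halving [7].
- Moving from an arm to one that beats it resembles the randomized search for a king in a tournament [10].
- Suk and Agarwal [14] use large gaps that are costly to detect to prove hardness for non-stationary preferences outside SST+STI. Our lower bound exploits a related effect in a stationary problem.

## 3 The Batched Algorithm

The algorithm runs in epochs $r=2,3,\dots$. Epoch $r$ has parameters
$$\epsilon=2^{-r},\qquad \ell=\ell_r=r+\lceil\log_2K\rceil,\qquad L=10\ell,\qquad d=d_r\in[1,1/\epsilon].$$
Up to logarithmic factors, $d$ is the average number of opponents per arm. Its value is given below.

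Each epoch starts with the active set $\mathcal A=[K]$. Arms are removed from $\mathcal A$ only at the end of a batch. For nonempty $X,Y\subseteq[K]$, define
$$g(X)=\frac1{|X|}\sum_{j\in X\cap\mathcal A}\Delta_j,\qquad v(X,Y)=\frac1{|X||Y|}\sum_{i\in X\cap\mathcal A}\ \sum_{j\in Y\cap\mathcal A}\max\{\Delta_{i,j},0\}.$$
Both quantities can only decrease during an epoch. While $a^*$ is active, $g(X)=v(\{a^*\},X)$.

A *match at precision $h\le\frac12$* compares a pair $(i,j)$ exactly $\lceil 8L/h^2\rceil\le9L/h^2$ times. It yields an estimate $\widehat\Delta_{i,j}$, the fraction of wins of $i$ minus $\frac12$. We say that $i$ *defeats* $j$ if $\widehat\Delta_{i,j}\ge3h/4$.

The first subroutine decides whether $v(X,Y)$ is large. It is non-adaptive, so many copies can share a batch.

> **Algorithm 1:** $\mathrm{Test}(X,Y,\tau)$, for $0<\tau\le\frac12$
>
> 1. For each integer $s\ge0$ with $2^s\tau\le\frac12$, draw $2^sL$ pairs $(i,j)$ independently and uniformly from $X\times Y$. Schedule a match at precision $2^s\tau$ for each. Skip the match if $i=j$ or if either arm is inactive.
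> 2. Answer *yes* if $i$ defeats $j$ in at least $8L$ of the matches, and *no* otherwise.

The second subroutine removes arms until $g(S)\le x/d$. The set $H$ contains the examiners.

> **Algorithm 2:** $\mathrm{Screen}(S,x)$, for $S\ne\emptyset$ and $x\ge2$
>
> 1. If $x\ge d$, return.
> 2. Call $\mathrm{Screen}(S,x^{3/2})$. Set $H\gets[K]$, $\tau_1\gets x^{7/8}/(289d)$ and $\tau_2\gets x/(17d)$.
> 3. While $H\ne\emptyset$:
>    - (a) Call $\mathrm{Screen}(H,\,x^{3/2}K/|S|)$.
>    - (b) In one batch, run $\mathrm{Test}(H,\{j\},\tau_1)$ for all $j\in S$. Remove from $\mathcal A$ each $j$ with answer yes.
>    - (c) In one batch, run $\mathrm{Test}(\{i\},S,\tau_2)$ for all $i\in H$. Let $H'$ be the set of $i$ with answer yes.
>    - (d) If $|H'|\le x^{-1/8}|H|$, set $H\gets H'$. Otherwise set $H\gets\emptyset$.

The third subroutine finds a candidate $b$ with $\Delta_b<\epsilon$. The candidate plays its matches in step 2(a) even if it has become inactive.

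> **Algorithm 3:** $\mathrm{Nominate}$
>
> 1. Call $\mathrm{Screen}([K],2)$. Set $b\gets1$ and $h\gets\frac14$.
> 2. While $h\ge\epsilon$, for at most $\ell^2$ passes:
>    - (a) In one batch, match every $i\in\mathcal A\setminus\{b\}$ with $b$ at precision $h$. Let $S$ be the set of arms that defeat $b$.
>    - (b) If $S\ne\emptyset$, call $\mathrm{Screen}(S,2)$ and then run the following batch. For each $j\in S\cap\mathcal A$, draw $\lceil2LK/|S|\rceil$ opponents independently and uniformly from $[K]$. Schedule a match with each at precision $\epsilon/2$, skipping opponents outside $\mathcal A\setminus\{j\}$. Remove $j$ from $\mathcal A$ if one of its opponents defeats it.
>    - (c) If $S\cap\mathcal A=\emptyset$, set $h\gets h/2$. Otherwise let $b$ be any arm of $S\cap\mathcal A$, and set $h\gets\frac14$.
> 3. Return $b$.

The main algorithm verifies candidates using *strong* matches, in which $L$ is replaced by $\lceil4\log T\rceil$. A strong match with a given ordered pair and precision is played at most once, and its outcome is reused afterwards. All other matches are *ordinary* and use fresh comparisons.

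For a sufficiently large constant $C_1$, set
$$d_r=\min\Big\{2^r,\ \frac M{C_1K\ell_r^8}\Big\},\qquad Q_r=K\ell_r^7\,2^r+\frac{K^2\ell_r^{12}\,4^r}M.$$
Let $\bar r$ be the least $r\ge2$ with $Q_r\ge T2^{-r}$. Since $Q_r\ge2^r$, we have $\ell_{\bar r}=O(\log T)$. Hence $d_r\ge1$ for all $r\le\bar r$ when the constant $C$ in Theorem 1.1 is large enough.

> **Algorithm 4:** $\mathrm{FewPairs}$
>
> For $r=2,\dots,\bar r$:
>
> 1. Set $\mathcal A\gets[K]$ and $b\gets\mathrm{Nominate}$.
> 2. In one batch, match $b$ with every $j\in\mathcal A\setminus\{b\}$ at precision $\epsilon$. Unless $b$ defeats them all, end this epoch.
> 3. Set $J\gets[K]\setminus\{b\}$. For $h=\frac14,\frac18,\dots,\epsilon$, play one batch of strong matches $(b,j)$, $j\in J$, at precision $h$, and delete from $J$ the arms that $b$ defeats. If $J$ becomes empty, *accept* $b$ and run no further epochs.
>
> Finally, play $(b,b)$ until time $T$.

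The algorithm is cut off if it reaches $T$ comparisons earlier. Regret is nonnegative, so for upper bounds we may let the epochs run to completion and charge $T\Delta_b$ for the final batch.

**Overview of the Analysis.** We first show that Test is reliable. We then show that Screen is correct and needs only $\widetilde O(Kd)$ matches and $\widetilde O(Kd)$ regret. Next, we show that each change of candidate halves the number of arms that beat the candidate noticeably. An epoch therefore has regret $\widetilde O(K/\epsilon+K/(d\epsilon^2))$, and summing over epochs proves Theorem 1.1.

### 3.1 The Analysis

Fix an epoch. A match at precision $h$ is *accurate* if $|\widehat\Delta_{i,j}-\Delta_{i,j}|<h/4$. By Hoeffding's inequality, an ordinary match is inaccurate with probability at most $2e^{-L}$. In an accurate match,
$$\Delta_{i,j}\ge h\ \Longrightarrow\ i\text{ defeats }j\ \Longrightarrow\ \Delta_{i,j}>h/2.\tag{3}$$

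Our counts of *scheduled* matches include the skipped ones. The *cost* of a batch, or of a part of it, is its expected regret given the history before its pairs are drawn. A call to Test is *correct* if it answers yes and $v(X,Y)>\tau$, or answers no and $v(X,Y)<17\tau$.

**Lemma 3.1.** *$\mathrm{Test}(X,Y,\tau)$ schedules at most $L/\tau$ matches and costs at most $9L^2\tau^{-2}(g(X)+g(Y))$. The probability that it is incorrect while all its matches are accurate is at most $e^{-L}$.*

*Proof.* The number of matches is $\sum_s2^sL\le L/\tau$. They contain at most $\sum_s2^sL\cdot9L/(2^s\tau)^2\le18L^2/\tau^2$ comparisons. Each scheduled comparison has expected regret at most $(g(X)+g(Y))/2$.

For a drawn pair $(i,j)$, write $w=v(\{i\},\{j\})$, so that $\mathbb E[w]=v(X,Y)$. Let $N^-$ count the drawn pairs with $w\ge2^s\tau$, and let $N^+$ count those with $w>2^{s-1}\tau$. Both are sums of independent indicators. If all matches are accurate, then by (3) the number of defeats lies between $N^-$ and $N^+$.

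For $0\le w<\frac12$,
$$\sum_{s:\,2^s\tau\le w}2^s\ge\frac w\tau-1\qquad\text{and}\qquad\sum_{s:\,2^{s-1}\tau<w}2^s\le\frac{4w}\tau.$$
If $v(X,Y)\le\tau$, then $\mathbb E[N^+]\le4L$, and the Chernoff bound gives $\mathbf P(N^+\ge8L)\le e^{-4L/3}$. If $v(X,Y)\ge17\tau$, then $\mathbb E[N^-]\ge16L$, and $\mathbf P(N^-<8L)\le e^{-2L}$. ∎

**Definition 3.1 (Rivals and faults).** A *rival* of $j$ is an active arm $i$ with $\Delta_{i,j}\ge\epsilon/2$. A *fault* is any of the following events.

- An ordinary match is inaccurate.
- A Test is incorrect although its matches are accurate.
- In the batch that ends step 2(b) of Nominate, an arm $j\in S\cap\mathcal A$ with more than $|S|/2$ rivals draws none of them.

For a given $j$, the last event has probability at most $(1-|S|/(2K))^{2LK/|S|}\le e^{-L}$. So each possible fault has probability at most $2e^{-L}$, given the earlier batches.

#### 3.1.1 Screening

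**Lemma 3.2.** *Until the first fault of the epoch, $a^*$ is active, and every completed call $\mathrm{Screen}(S,x)$ ends with $g(S)\le x/d$.*

*Proof.* An arm $j$ is removed only after a yes from $\mathrm{Test}(H,\{j\},\tau_1)$ or after a defeat. Without faults, either implies that $\Delta_{i,j}>0$ for some $i$. So $j\ne a^*$.

The bound on $g(S)$ is trivial if $x\ge d$. Otherwise, consider an iteration of the loop. After step 3(b), each $j\in S$ is inactive or has received the answer no. In both cases $v(H,\{j\})<17\tau_1$. Averaging over $j$ gives
$$\frac1{|H|}\sum_{i\in H}v(\{i\},S)=v(H,S)\le17\tau_1=x^{-1/8}\tau_2.$$
Every $i\in H'$ has $v(\{i\},S)>\tau_2$. Hence $|H'|\le x^{-1/8}|H|$, and step 3(d) sets $H\gets H'$.

The set $H$ initially contains $a^*$ and is finally empty. So $a^*$ receives the answer no in some step 3(c). At that moment $g(S)=v(\{a^*\},S)<17\tau_2=x/d$, and $g(S)$ never increases. ∎

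We next bound the size of the recursion. To a call $\mathrm{Screen}(S,x)$, and to each iteration of its loop, assign $y=\log_2x\ge1$ and $z=\log_2(K/|S|)\ge0$.

**Lemma 3.3.** *On every run of $\mathrm{Screen}(S,2)$, the sum of $y^{-6}$ over all loop iterations, including those of recursive calls, is at most $54\ell^3$.*

*Proof.* Give a call the potential $\Phi=y^{-7}(y+z)^{-2}$. Its child in step 2 has parameters $(3y/2,z)$, and so has potential at most $(2/3)^7\Phi$.

In iteration $t=0,1,\dots$, step 3(d) guarantees $|H|\le K2^{-ty/8}$. The child in this iteration therefore has first parameter $u=3y/2+z$ and second parameter at least $ty/8$. We have $u\ge3y/2$ and $u\ge y+z$, so these children have total potential at most
$$u^{-7}\sum_{t\ge0}\Big(u+\frac{ty}8\Big)^{-2}\le u^{-7}\Big(\frac1{u^2}+\frac8{yu}\Big)\le\frac{26}{3}\cdot\frac1{yu^8}\le13\Big(\frac23\Big)^7\Phi.$$
All children together thus have potential at most $14(2/3)^7\Phi<\frac56\Phi$. The root has potential at most 1, so the potentials of all calls sum to at most 6.

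A call that enters its loop has $x<d\le1/\epsilon$, and hence $y+z\le\ell$. The sum of $y^{-7}$ over such calls is therefore at most $6\ell^2$. Each of them has at most $1+8\ell/y\le9\ell/y$ iterations, which proves the lemma. ∎

**Lemma 3.4.** *Each call to Screen made by Nominate always uses $O(\ell^9)$ batches and schedules $O(Kd\ell^4)$ matches, including its recursive calls. Those of its batches that begin before the first fault have total cost $O(Kd\ell^5)$.*

*Proof.* Consider one iteration of a call $\mathrm{Screen}(S,x)$ in the recursion. By Lemma 3.1, steps 3(b) and 3(c) schedule at most $|S|L/\tau_1+|H|L/\tau_2=O(KdL\,x^{-7/8})$ matches.

If no fault has occurred, we claim that after step 3(a),
$$g(S)\le\frac{x^{3/2}}d,\qquad g(H)\le\frac K{|S|}\cdot\frac{x^{3/2}}d,\qquad g([K])\le\frac{x^{3/2}}d.$$
The first two bounds follow from Lemma 3.2, applied to steps 2 and 3(a). The third follows in the same way if $S=[K]$, or if the initial call $\mathrm{Screen}([K],2)$ of the epoch has returned. In the remaining case, the current call descends from step 3(a) of a call $\mathrm{Screen}([K],x')$ with $x'\le x$. That call has completed its step 2, which gives the third bound.

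By Lemma 3.1, step 3(b) costs at most
$$9L^2\tau_1^{-2}\,|S|\,\big(g(H)+g(S)\big)=O\big(KdL^2x^{-1/4}\big).$$
Since $|H|\,g(H)\le K\,g([K])$, step 3(c) costs at most
$$9L^2\tau_2^{-2}\,|H|\,\big(g(H)+g(S)\big)=O\big(KdL^2x^{-1/2}\big).$$
Now $x^{-1/4}=2^{-y/4}=O(y^{-6})$, so Lemma 3.3 gives the stated bounds on matches and cost. Every iteration has $y\le\ell$, so the same lemma shows that there are at most $54\ell^9$ iterations. Each contributes two batches. ∎

#### 3.1.2 A Single Epoch

**Lemma 3.5.** *Until the first fault, $\Delta_b<2h$ at the start of every pass of Nominate. If there is no fault, Nominate returns an arm with $\Delta_b<\epsilon$.*

*Proof.* The inequality is trivial when $h=\frac14$. The value of $h$ is halved only when $S\cap\mathcal A=\emptyset$. As $a^*$ is active, this implies $a^*\notin S$. Then either $b=a^*$, or $a^*$ failed to defeat $b$ at precision $h$. By (3), $\Delta_b<h$ in both cases, so the inequality is preserved.

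It remains to show that $h$ reaches $\epsilon/2$ within $\ell^2$ passes. By (3), every arm of $S$ is a rival of $b$ when $S$ is formed. An arm of $S$ with more than $|S|/2$ rivals draws one of them in step 2(b), is defeated by it, and is removed. So a new candidate has at most $|S|/2$ rivals.

Sets of rivals only shrink. Hence each candidate, when chosen, has at most half as many rivals as its predecessor had when chosen. A candidate without rivals is never replaced. There are thus at most $\log_2K+2\le\ell$ candidates, and each lasts at most $r-1\le\ell$ passes. ∎

**Lemma 3.6.** *Given any history before it, an epoch has the following properties.*

1. *It always uses $O(\ell^{11})$ batches, schedules $O(Kd\ell^6)$ matches, and makes $O(2^{4\ell})$ comparisons in ordinary matches.*
2. *It has a fault with probability $O(2^{-12\ell})$.*
3. *Its ordinary matches have expected regret $O\big(K\ell^7/\epsilon+K\ell^4/(d\epsilon^2)\big)=O(Q_r)$.*

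*Proof.* Nominate calls Screen at most $\ell^2+1$ times. Apart from these calls, each pass uses at most two batches and $K+3LK$ matches. Steps 2 and 3 of FewPairs add at most $\ell$ batches and $K\ell$ matches. Lemma 3.4 now gives the first two bounds of part 1.

Every precision used is at least $\epsilon/289$. So the ordinary matches contain $O(Kd\ell^7/\epsilon^2)$ comparisons. This is $O(2^{4\ell})$, because $Kd\le K/\epsilon\le2^\ell$.

The number of possible faults is at most twice the number of scheduled matches, and hence is $O(2^{2\ell})$. Each has conditional probability at most $2e^{-10\ell}$. A union bound gives part 2.

For part 3, batches that begin after a fault contribute $O(2^{4\ell}\cdot2^{-12\ell})=O(1)$. It suffices to bound, on every run, the total cost of the batches that begin before the first fault.

- The calls to Screen cost $O(Kd\ell^7)=O(K\ell^7/\epsilon)$ in total, by Lemma 3.4.
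- In step 2(a) of Nominate we have $g([K])\le2/d$ and $\Delta_b<2h$. This step costs at most
$$\frac{9L}{h^2}\cdot\frac K2\Big(\frac2d+2h\Big)\le9LK\Big(\frac1{d\epsilon^2}+\frac1\epsilon\Big).$$
The same bound holds for step 2 of FewPairs, where $\Delta_b<\epsilon$.
- The last batch of step 2(b) schedules at most $3LK/|S|$ matches for each $j\in S\cap\mathcal A$, each with at most $36L/\epsilon^2$ comparisons. Since $g(S)$ and $g([K])$ are at most $2/d$, it costs at most
$$3LK\cdot\frac{36L}{\epsilon^2}\cdot\frac{g(S)+g([K])}2=O\Big(\frac{KL^2}{d\epsilon^2}\Big).$$

Summing over at most $\ell^2$ passes gives the first expression in part 3. It is $O(Q_r)$ because $1/d\le\epsilon+C_1K\ell^8/M$. ∎

#### 3.1.3 Expected Regret Bound

*Proof of Theorem 1.1.* There are $O(\log T)$ epochs, so Lemma 3.6 gives $O(\log^{12}T)$ batches. Take $C_1$ to be at least the constant in that lemma's bound on matches. Then epoch $r$ plays at most $M/\ell_r^2$ matches, and these numbers sum to at most $M$.

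Imagine that the outcomes of all possible strong matches are drawn in advance. There are at most $K^2\bar r$ of them. Let $G$ be the event that all are accurate. Then $\mathbf P(\overline G)\le2K^2\bar r/T^4=O(1/T)$. The actual regret never exceeds $T$, so $\overline G$ contributes $O(1)$.

Let $r_0=\lceil\log_2(1/\Delta_{\min})\rceil\ge2$ and $r^*=\min\{r_0,\bar r\}$. We use three consequences of (3).

- **(A)** An epoch without faults reaches step 3 only if $b=a^*$. Indeed, $a^*$ is active and cannot be defeated.
- **(B)** On $G$, only $a^*$ can be accepted.
- **(C)** On $G$, an epoch $r\ge r_0$ without faults accepts $a^*$. Indeed, Lemma 3.5 gives $\Delta_b<\epsilon\le\Delta_{\min}$, so $b=a^*$. This arm defeats every other arm at precision $\epsilon$.

We bound the regret on $G$ in three parts.

**Ordinary matches.** The quantity $Q_r$ at least doubles with $r$. By Lemma 3.6, the epochs $r\le r^*$ therefore contribute $O(Q_{r^*})$. By (C), an epoch $r>r_0$ is run only if epoch $r-1$ had a fault. Such epochs contribute $\sum_rO(2^{4\ell_r}2^{-12\ell_{r-1}})=O(1)$.

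**Strong matches.** The strong match $(a^*,j)$ at precision $h\ge2^{-\bar r}$ is played at most once. It is played only if $h=\frac14$ or $j$ was not defeated at precision $2h$, so only if $\Delta_j<2h$. Summing a geometric series over $h$, these matches contribute
$$\sum_{j\ne a^*}O\left(\frac{\log T}{\max\{\Delta_j,2^{-\bar r}\}}\right).$$
By (A), strong matches with candidate $b\ne a^*$ occur only in an epoch with a fault. They contribute $\sum_rO(K4^r\log T\cdot2^{-12\ell_r})=O(\log T)$.

**The final batch.** By (B), this batch has no regret if a candidate was accepted. Otherwise $b$ is the candidate of epoch $\bar r$. By the choice of $\bar r$,
$$T\le2^{\bar r}Q_{\bar r}=O(2^{4\ell_{\bar r}}).\tag{4}$$
So a fault in epoch $\bar r$ contributes $T\cdot O(2^{-12\ell_{\bar r}})=O(1)$. If that epoch has no fault, then (C) implies $\bar r<r_0$. Lemma 3.5 then gives $T\Delta_b\le T2^{-\bar r}\le Q_{\bar r}=Q_{r^*}$.

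Combining the three parts,
$$\mathbb E[R(T)]=O(Q_{r^*})+\sum_{j\ne a^*}O\left(\frac{\log T}{\max\{\Delta_j,2^{-\bar r}\}}\right).\tag{5}$$
Bound (1) follows from $Q_{r^*}\le Q_{r_0}$.

We turn to (2). By (4), $\log T=O(\ell_{\bar r})$, so the right side of (5) is $O(Q_{\bar r})$. Suppose first that $\bar r>2$, and let $r=\bar r-1$. Write $Q_r=\alpha+\beta$ for the two terms in its definition. Both are at most $T2^{-r}$, so
$$\alpha^2\le\alpha\,T2^{-r}=KT\ell_r^7,\qquad\beta^3\le\beta\,T^24^{-r}=K^2T^2\ell_r^{12}/M.$$
As $Q_{\bar r}=O(Q_r)$, this proves (2). If $\bar r=2$, then $T\le4Q_2=O(K\log^7T)$, and (2) follows from $R(T)\le T\le\sqrt{4Q_2T}$. ∎

## 4 The Lower Bound

Fix an algorithm and $\Delta\in(0,\frac14]$. For an arm $a$ and a set $S\subseteq[K]\setminus\{a\}$, define the instance $\mathcal I_{a,S}$ by
$$\Delta_{a,j}=\tfrac14\quad(j\in S),\qquad\Delta_{a,j}=\Delta\quad(j\notin S\cup\{a\}),\qquad\Delta_{i,j}=0\quad(i,j\ne a).$$
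Its winner is $a$, and $\Delta_{\min}\ge\Delta$. An ordering with $a$ first and $S$ last satisfies SST. An ordering with $a$ first and $S$ next satisfies STI. So the lower bound also holds under either of these conditions alone.

Write $\mathbb E_a$ for expectation under $\mathcal I_{a,\emptyset}$, and $\mathbb E_0$ for expectation when all comparisons are fair coin flips. The horizon is finite, so expectations are continuous in the preference matrix. A pair budget therefore also holds under $\mathbb E_0$.

For a parameter $\lambda\ge1$, let
$$n=\max\Big\{1,\Big\lfloor\frac1{8\lambda\Delta^2}\Big\rfloor\Big\}\ge\frac1{16\lambda\Delta^2}.$$
An arm *saturates* when it completes its $n$-th comparison with arms other than itself. Let $\sigma_a$ be the time at which $a$ saturates, or $T$ if it never does.

**Lemma 4.1.** *If $Y\in[0,1]$ is determined by the history up to time $\sigma_a$, then $\mathbb E_a[Y]\ge e^{-2}\big(\mathbb E_0[Y]-e^{-\lambda}\big)$.*

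*Proof.* We have $\mathbb E_a[Y]=\mathbb E_0[\Lambda Y]$, where the likelihood ratio $\Lambda$ has a factor $1+2\Delta$ for each win of $a$ against another arm up to time $\sigma_a$, and a factor $1-2\Delta$ for each loss. There are at most $n$ factors. If $n=1$, then $\Lambda\ge\frac12$ and we are done.

Otherwise $8n\lambda\Delta^2\le1$. Let $W$ be the number of these wins minus the number of these losses. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,
$$\log\Lambda\ge2\Delta W-4n\Delta^2\ge2\Delta W-1.$$
Under $\mathbb E_0$, the variable $W$ is a simple random walk stopped within $n$ steps. Hoeffding's maximal inequality shows that $W\le-1/(2\Delta)$ with probability at most $e^{-1/(8n\Delta^2)}\le e^{-\lambda}$. Outside this event, $\Lambda\ge e^{-2}$. ∎

*Proof of Theorem 1.2.* Take $\lambda=\log(16/\eta)$. For each arm $a$, define three variables determined by the history up to time $\sigma_a$.

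- $N_a$ is the number of arms that have met $a$ by time $\sigma_a$.
- $X_a$ is the number of arms $j\ne a$ that, by time $\sigma_a$, have saturated and have not met $a$.
- $Z_a$ is the indicator that $a$ never saturates and $(a,a)$ is played at most $T/2$ times.

**Counting the pairs that never meet.** Let $U$ be the set of arms that never saturate. At most one arm is compared with itself more than $T/2$ times, so $\sum_aZ_a\ge|U|-1$. Hence
$$\binom{|U|}2\le\frac K2\sum_aZ_a\le(K-1)\sum_aZ_a.$$
Now take a pair that never meets and is not contained in $U$. Write it as $\{a,j\}$, where $j$ is the first of the two to saturate. Then $j$ is counted in $X_a$.

In expectation, at least $\eta\binom K2$ pairs never meet. Dividing by $K(K-1)$ gives
$$\frac1K\sum_a\mathbb E_0\Big[\frac{X_a}{K-1}+Z_a\Big]\ge\frac\eta2.\tag{6}$$

**Discarding arms with many opponents.** Let $D=32M/K\ge16$, and put
$$Y_a=\mathbf 1\{N_a\le D\}\cdot\frac{X_a}{K-1}\in[0,1].$$
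If $\eta\le\frac12$, then $D\ge K$ and the indicator always equals 1. If $\eta>\frac12$, we use $\sum_a\mathbb E_0[N_a]\le2M$. By Markov's inequality, the probability that $N_a>D$, averaged over $a$, is at most $\frac1{16}\le\frac\eta8$.

In both cases, (6) yields an arm $a$ with $\mathbb E_0[Y_a+Z_a]\ge3\eta/8$. Since $e^{-\lambda}=\eta/16$, Lemma 4.1 shows that $\mathbb E_a[Z_a]$ or $\mathbb E_a[Y_a]$ is at least $e^{-2}\eta/8$.

**Case 1: $\mathbb E_a[Z_a]\ge e^{-2}\eta/8$.** When $Z_a=1$, at least $T/2$ comparisons involve an arm other than $a$. Each has regret at least $\Delta/2$. So the expected regret on $\mathcal I_{a,\emptyset}$ is $\Omega(\eta T\Delta)$.

**Case 2: $\mathbb E_a[Y_a]\ge e^{-2}\eta/8$.** Put each $j\ne a$ into $S$ independently with probability $1/D$. Couple the runs on $\mathcal I_{a,S}$ and $\mathcal I_{a,\emptyset}$ so that they agree until $a$ first meets an arm of $S$. The run on $\mathcal I_{a,\emptyset}$ is independent of $S$.

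Condition on that run, and suppose $N_a\le D$. With probability at least $(1-1/D)^D\ge\frac14$, the set $S$ contains none of the $N_a$ opponents of $a$. The two runs then agree up to time $\sigma_a$. Given this event, each of the $X_a$ saturated arms that have not met $a$ still lies in $S$ with probability $1/D$. Each such arm in $S$ has contributed at least $n/8$ to the regret on $\mathcal I_{a,S}$.

The expected regret, averaged over $S$, is therefore at least
$$\frac14\cdot\frac1D\cdot\frac n8\cdot(K-1)\,\mathbb E_a[Y_a]=\Omega\Big(\frac{\eta K^2}{M\lambda\Delta^2}\Big).$$
Some fixed $S$ does at least as well as this average. ∎

*Proof of Corollary 1.3.* For the lower bound, suppose $\eta>0$. Apply Theorem 1.2 with $\Delta=\frac14\big(K^2/(MT\lambda)\big)^{1/3}\le\frac14$, where $\lambda=\log(16/\eta)$. This gives $\Omega\big(\eta\,(K^2T^2/(M\lambda))^{1/3}\big)$. If $\eta\ge1/T$, then $\lambda=O(\log T)$. If $\eta<1/T$, the second term of the corollary is at most 1.

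The standard bound $\Omega(\sqrt{KT})$ follows from the same argument, for any algorithm. Take $\lambda=\log16$, and let $X_a$ count all arms $j\ne a$ saturated by time $\sigma_a$. Counting all pairs gives (6) with $\eta=1$. By Lemma 4.1, some $a$ has $\mathbb E_a[Z_a]=\Omega(1)$ or $\mathbb E_a[X_a]=\Omega(K)$. The regret on $\mathcal I_{a,\emptyset}$ is at least $\max\{Z_aT\Delta/4,\ X_an\Delta/2\}$, so its expectation is $\Omega(\min\{T\Delta,K/\Delta\})$. Now set $\Delta=\frac14\sqrt{K/T}$.

For the upper bound, (2) suffices when $\eta\ge\frac12$. When $\eta<\frac12$, run FewPairs with parameter $\frac12\binom K2$ with probability $2\eta$. Otherwise run it with parameter $\max\{T,CK\log^8T\}$, for which (2) is $\widetilde O(\sqrt{KT})$. The expected number of pairs that meet is at most
$$2\eta\cdot\tfrac12\tbinom K2+(1-2\eta)\tbinom K2=M.$$
The expected regret is $\widetilde O(\sqrt{KT}+\eta T^{2/3})$. This is the claimed bound, since here $M=\Theta(K^2)$. ∎

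## 5 Conclusion

We determined, up to logarithmic factors, how regret under the Condorcet condition depends on the number of pairs that meet, and showed that polylogarithmically many batches attain the trade-off. Nearly linearly many pairs suffice for the leading term $O(\sum_j\log(T)/\Delta_j)$. Minimax regret at long horizons requires almost all pairs.

Our logarithmic factors are large, and we make no claim about empirical performance. It remains open to find the least number of batches that attains the trade-off, and to determine the regret for budgets between $K$ and $K\log^8T$.
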